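# Minimax Limits for Empirical Pricing Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately a pricing kernel can be estimated from $n$ independent historical prices and $m$ call prices, quoted at equally spaced strikes with Gaussian errors of fixed variance. The kernel has Hölder smoothness $\beta$, the physical law $P$ is an arbitrary law on a bounded interval, and the loss is the squared $L^2(P)$ distance. The minimax risk has exact order $n^{-2\beta/(2\beta+1)}+m^{-\min\{2\beta/(2\beta+5),1/2\}}$. More generally, we find the exact order under any lower bound $P\ge\mu$ by a measure of mass at most $1/2$. One estimator, which uses the smoothness class but not $\mu$, attains all these rates. The Kullback-Leibler penalized estimator of Belomestny, Ma and Härdle stops improving earlier. For $n\ge\sqrt m$, any deterministic bandwidth and any choice of the penalty parameter, its worst-case risk is at least of order $m^{-4/9}$. With $P$ known and the best tuning, it is rate optimal if and only if $\beta\le2$.

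**Key words:** Pricing Kernel; Minimax Lower Bound; Hansen-Jagannathan Distance; Entropy Penalty; Saturation

**JEL classification:** C13, C14, G12

## 1 Introduction

The pricing kernel $w=dQ/dP$ compares the risk-neutral law $Q$ of an asset price with its physical law $P$. The two laws are observed differently. Past prices are a sample from $P$, whereas option quotes show $Q$ only after two integrations and with error. A rare state contributes little to any option price, but the quotation error does not shrink with it.

Aït-Sahalia and Lo (2000) estimated $w$ by a ratio of two density estimators, and Härdle et al. (2015) constructed confidence bands for such a ratio. Kargin (2003) proved consistency of constrained least squares for the cumulative kernel. Dalderop and Linton (2024) derived the asymptotic bias and variance of a local estimator based on inverse density weighting. Belomestny et al. (2014) reweighted the historical sample to fit the quotes under a Kullback-Leibler (KL) penalty with parameter $\lambda$. Their main theorem bounds the squared effect of the noise on the fitted call prices by about $m^{-1/2}+\lambda$. It gives no rate for the kernel.

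Minimax results exist for neighbouring problems. Lim and Zhang (2026) recover the law $Q$ from basket quotes. Holzmann and Meister (2026) estimate a smooth ratio of two rough densities, when both are sampled directly and the denominator obeys a local lower bound. The closest theory is that of Pensky (2013), who showed that an isolated power-type singularity of a known operator can change the rate in an inverse problem, with bounds matching up to logarithms. In our problem the operator depends on the unknown $P$, which may have atoms, gaps and zeros of any order.

We obtain matching bounds, without logarithmic gaps, under an arbitrary lower bound $P\ge\mu$ of mass at most $1/2$. For $\beta\le5/2$ such a bound does not affect the rate. For $\beta>5/2$ it enters through an explicit integral. Without it, the error caused by the quotes stays at $m^{-1/2}$ however smooth the kernel is. A fixed, known, truncated log-normal law already forces $m^{-1/2-o(1)}$. We also construct examples on which the KL method, with any deterministic bandwidth, cannot beat $m^{-4/9}$.

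Our estimator combines least squares importance fitting (Kanamori et al., 2009), static replication (Carr and Madan, 2001) and partitions of the type used by Birman and Solomjak (1967). Resolution levels that depend on the design are familiar in direct regression (Gaïffas, 2009; Schmidt-Hieber and Zamolodtchikov, 2024), and saturation is classical for quadratic penalties (Rice and Rosenblatt, 1983). The main new steps are a bound on the replication noise for an arbitrary measure (Lemma 4.3) and the examples in Theorem 3.2.

Section 2 gives the model and the estimators, and Section 3 the main theorems. Section 4 proves the lemmas and treats polynomial and log-normal tails. Section 5 concludes.

## 2 Problem formulation

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on $[0,1]$ and empirical measure $P_n$, and let $Q=wP$. For $m=2M$ we observe
$$Y_i=(AQ)(Z_i)+\sigma\varepsilon_i,\qquad (AQ)(z)\stackrel{\rm def}{=}\int(x-z)_+\,Q(dx),\qquad i=1,\dots,m. \tag{2.1}$$
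Here $Z_i=-1+(i-1)/M$, $\sigma>0$ is fixed, and the $\varepsilon_i$ are i.i.d. $\mathrm N(0,1)$, independent of the $X_j$. The strikes below the state space serve only to measure the forward price. We write $Pg=\int g\,dP$, $\|g\|_P^2=Pg^2$ and $\langle a,a'\rangle_m=m^{-1}\sum_ia_ia_i'$, with norm $\|\cdot\|_m$. A function of the strike is identified with its values at the $Z_i$.

Fix $\beta>0$ and $L>1$, and put $r=\lceil\beta\rceil-1$. Define
$$\|g\|_\beta=\sum_{k\le r}\|g^{(k)}\|_\infty+\sup_{x\ne y}\frac{|g^{(r)}(x)-g^{(r)}(y)|}{|x-y|^{\beta-r}},\qquad \mathcal W(P)=\{w:\|w\|_\beta\le L,\ w\ge1/L,\ Pw=1\}.$$
The distance $\|\tilde w-w\|_P$ is the largest pricing error of $\tilde w$ on a payoff with unit second moment (Hansen and Jagannathan, 1997). For a measure $\mu$ on $[0,1]$, the minimax risk is
$$\mathcal R_{n,m}(\mu)\stackrel{\rm def}{=}\inf_{\tilde w}\ \sup_{P\ge\mu}\ \sup_{w\in\mathcal W(P)}\mathrm E\|\tilde w-w\|_P^2 .$$
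The choice $\mu=0$ leaves $P$ unrestricted. Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ depend only on $\beta,L,\sigma$.

Put $\tau=m^{-1/2}$ and $t_n=n^{-1/(2\beta+1)}$. The local resolution of $\mu$ is
$$d_\mu(x)\stackrel{\rm def}{=}\sup\{t\in(0,1]:\ t^{\beta+3/2}\mu([x-t,x+t])\le\tau\},$$
and the associated rate is
$$\Psi_m(\mu)\stackrel{\rm def}{=}\begin{cases}m^{-2\beta/(2\beta+5)},&\beta\le5/2,\\[2pt] m^{-1/2}\displaystyle\int_0^1d_\mu(x)^{\beta-5/2}\,dx,&\beta>5/2.\end{cases} \tag{2.2}$$

### 2.1 A replication estimator

For an interval $I$, let $U_I$ be the uniform law on $I$, and put
$$\rho_I=\tau|I|^{-\beta-3/2},\qquad v_I=\rho_I|I|^{2\beta}=\tau|I|^{\beta-3/2}.$$
Roughly, $\rho_I$ is the probability that $I$ needs for a bump of height $|I|^\beta$ in $w$ to show in the quotes, and $v_I$ is the loss from missing that bump.

Let $B=16(r+1)^2$. *Cells* arise by repeatedly dividing the root $[0,1]$ into $B$ equal half-open children, with the point $1$ included in the rightmost cells. A cell $I$ is *$\mu$-heavy* if $\mu(I)>\rho_I$, and *$\mu$-light* otherwise. Ancestors of heavy cells are heavy. The maximal $\mu$-light cells form a finite partition $\mathcal J(\mu)$.

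Call a cell *split* if it is $P_n$-heavy and longer than $t_n$. The maximal unsplit cells, called *leaves*, form a partition $\hat{\mathcal J}$. Put
$$V(\mu)=\sum_{J\in\mathcal J(\mu)}v_J,\qquad \hat V=\sum_{J\in\hat{\mathcal J}}v_J.$$
Let $\mathcal S$ consist of all $s\in C^1[0,1]$ that are polynomials of degree at most $2r+3$ on each leaf and satisfy $\|s\|_\beta\le L_1$. The constant $L_1=L_1(\beta,L)$ is given by Lemma 4.2.

With $\Lambda_i(z)=(1-M|z-Z_i|)_+$, estimate the price of the payoff $s$ by
$$\hat\pi(s)=s(0)+\frac{s'(0)}M\sum_{i\le M}(Y_i+Z_i)+\sum_{i>M}Y_i\int_0^1s''\Lambda_i\,dz .$$
Our estimator is a measurable solution of the convex problem
$$\hat w\in\operatorname{argmin}_{s\in\mathcal S}\{P_ns^2-2\hat\pi(s)\}. \tag{2.3}$$

If $x\in\{0,1/M,\dots,1\}$, then $(x-z)_+=\sum_{i>M}\Lambda_i(z)(x-Z_i)_+$ for $z\in[0,1]$. By Taylor's formula, the mean of $\hat\pi(s)$ for fixed $s$ is therefore the $Q$-integral of the linear interpolant of $s$ on this grid. Uniformly on $\mathcal S$,
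$$\hat\pi(s)=P(ws)+\nu(s)+\mathcal O(m^{-\min(\beta,2)}),\qquad \nu(s)=s'(0)\zeta_0+\int_0^1s''\zeta\,dz, \tag{2.4}$$
where $\zeta_0=\sigma M^{-1}\sum_{i\le M}\varepsilon_i$ and $\zeta=\sigma\sum_{i>M}\varepsilon_i\Lambda_i$.

### 2.2 The KL-penalized estimator

Let $K$ be the Gaussian or two-sided exponential kernel and $K_h=h^{-1}K(\cdot/h)$. Belomestny et al. (2014) choose weights $\hat\omega\ge0$ with $P_n\hat\omega=1$ that minimize
$$\|Y-A\{K_h*(\omega P_n)\}\|_m^2+\lambda P_n\varphi(\omega). \tag{2.5}$$
The divergence in their criterion (2.2) corresponds to $\varphi(t)=t\log t$, and their numerical criterion (5.2) uses $\varphi(t)=-\log t$. By strict convexity, tied observations get equal weights. The estimated kernel is
$$\hat w_{\lambda,h}=\min\left\{L,\ \frac{K_h*(\hat\omega P_n)}{K_h*P_n}\right\}.$$
We have added the truncation at $L$, which can only reduce the loss.

We allow two limiting cases. For $h=0$ there is no smoothing, and $\hat w_{\lambda,0}=\min(L,\hat\omega)$, defined arbitrarily off the sample. For $n=\infty$ the law $P$ is known and $P_n=P$.

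## 3 Main results

**Theorem 3.1.** *Let $n\ge1$ and let $m\ge2$ be even.*

*(a) For every law $P$ on $[0,1]$ and every $w\in\mathcal W(P)$, the estimator (2.3) satisfies*
$$\mathrm E\|\hat w-w\|_P^2\le C\{n^{-2\beta/(2\beta+1)}+\Psi_m(P)\}.$$

*(b) For every measure $\mu$ on $[0,1]$ of mass at most $1/2$,*
$$\mathcal R_{n,m}(\mu)\asymp n^{-2\beta/(2\beta+1)}+\Psi_m(\mu),$$
*with constants independent of $\mu$. For some $P\ge\mu$, depending on $m$, the lower bound $c\Psi_m(\mu)$ holds even when $P$ is known. In particular,*
$$\mathcal R_{n,m}(0)\asymp n^{-2\beta/(2\beta+1)}+m^{-\min\{2\beta/(2\beta+5),\,1/2\}}. \tag{3.1}$$

PROOF.

**i Upper bound**

Take $s^*$ from Lemma 4.2 and put $g=\hat w-w$ and $g^*=s^*-w$. Every leaf is $P_n$-light or has length at most $t_n$. Hence
$$P_ng^{*2}\le C\sum_{J\in\hat{\mathcal J}}P_n(J)|J|^{2\beta}\le C(\hat V+t_n^{2\beta}).$$
From (2.3) and (2.4),
$$P_ng^2+2(P_n-P)(wg)\le P_ng^{*2}+2(P_n-P)(wg^*)+2\nu(\hat w-s^*)+Cm^{-\min(\beta,2)}. \tag{3.2}$$

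Consider the first generation of cells of length at most $t_n$. The piecewise polynomials of degree at most $2r+3$ on these cells, together with $w$, span a deterministic space of dimension at most $C/t_n$ that contains $g$ and $g^*$. Lemma 4.4 gives a variable $W$ with $\mathrm EW\le C/(nt_n)=Ct_n^{2\beta}$ such that, for $f\in\{g,g^*\}$,
$$Pf^2\le\tfrac43(P_nf^2+W),\qquad 2|(P_n-P)(wf)|\le\tfrac13P_nf^2+\tfrac43W .$$
Lemma 4.3 gives a variable $W'$ with $\mathrm EW'\le C\,\mathrm E\hat V$ and
$$2|\nu(\hat w-s^*)|\le2W'+\tfrac13P_ng^2+\tfrac13P_ng^{*2}.$$
Substituting in (3.2), we obtain
$$\mathrm E\,Pg^2\le C\{\mathrm E\hat V+t_n^{2\beta}+m^{-\min(\beta,2)}\}.$$
The last term is at most $\Psi_m(P)$. For $\beta>5/2$ this follows from $d_P\ge\tau^{1/(\beta+3/2)}$, which gives $\Psi_m(P)\ge1/m$. Lemma 4.1 now proves (a). Since $P\ge\mu$ implies $d_P\le d_\mu$, the upper bound in (b) follows.

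**ii Lower bound from the quotes**

Let $Q_0$ be $\frac43\mu$ plus the multiple of $U_{[0,1]}$ that makes the mass one. Then $Q_0\ge\frac13U_{[0,1]}$. Among $N$ equal intervals partitioning $[0,1]$, at least half have $Q_0(J)\le2/N$. Denote this family by $\mathcal J_N$.

For $\beta\le5/2$, take $N=\lceil m^{1/(2\beta+5)}\rceil$, so that $\rho_J\asymp1/N$. Lemma 4.5 with $P=Q_0$ and the family $\mathcal J_N$ gives the bound $cN^{-2\beta}$.

For $\beta>5/2$, every member of $\mathcal J(\mu)$ is the root or has a heavy parent. Inequality (4.1) with $f=1$ gives $\sum_{J\in\mathcal J(\mu)}\rho_J\le C_0=1+2B^{\beta+5/2}$. Let $P$ be
$$\mu+\frac1{2C_0}\sum_{J\in\mathcal J(\mu)}\rho_JU_J,$$
completed to a probability measure by an atom at $0$. The interior of each $J$ has probability at most $2\rho_J$. Lemma 4.5 gives the bound $cV(\mu)$, and $V(\mu)\asymp\Psi_m(\mu)$ by Lemma 4.1.

**iii Lower bound from the historical sample**

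We hold the numerator fixed, as in Holzmann and Meister (2026, Remark 9). Let $N=\lceil1/t_n\rceil$, and let $\psi_J$, $J\in\mathcal J_N$, be the bumps (4.4) for $Q_0$. For $\theta\in\{0,1\}^{\mathcal J_N}$ put
$$P_\theta=\Big(1+\sum_J\theta_J\psi_J\Big)Q_0,\qquad w_\theta=\Big(1+\sum_J\theta_J\psi_J\Big)^{-1}=1-\sum_J\theta_J\frac{\psi_J}{1+\psi_J}.$$
If the constant $\kappa$ in (4.4) is small, then $P_\theta\ge\frac34Q_0\ge\mu$. Also $w_\theta\in\mathcal W(P_\theta)$, by the Neumann series and the inequality $\|fg\|_\beta\le C\|f\|_\beta\|g\|_\beta$.

The law of the quotes does not depend on $\theta$. Changing $\theta_J$ produces a KL divergence of at most $\frac43nQ_0\psi_J^2\le3\kappa^2$. Since $P_\theta\ge\frac14U_{[0,1]}$, inequality (4.5) gives the bound $cN^{-2\beta}$. $\square$

The next theorem allows $\lambda$ to be chosen with knowledge of both the data and the true kernel.

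**Theorem 3.2.** *Let $K$ and $\varphi$ be any of the choices in Section 2.2. There is $m_0=m_0(\beta,L,\sigma)$ with the following property. For even $m\ge m_0$, $\sqrt m\le n\le\infty$ and any deterministic $h\ge0$, there are a finitely supported $P$ and $w\in\mathcal W(P)$ such that*
$$\Pr\Big\{\inf_{\lambda>0}\|\hat w_{\lambda,h}-w\|_P^2\ge c\big(m^{-4/9}+\min(h^2,1)\big)\Big\}\ge\frac13 .$$
*The same holds for the norm $\|\cdot\|_{P_n}$.*

PROOF. Put $k_h(u)=\int(u+ht)_+K(t)\,dt$. The price at strike $z$ under weights $\omega$ is $\int k_h(x-z)\omega(x)P_n(dx)$.

Both examples below satisfy $\sum_x1/P\{x\}\le Cm^{4/9}$, where the sum runs over the atoms. By Chebyshev's inequality, the event $P/2\le P_n\le2P$ has probability $1-\mathcal O(m^{-1/18})$. We work on this event, where the two norms are equivalent.

**i The case $h\ge m^{-2/9}$**

Let $P=(1-\rho)\delta_0+\rho\delta_1$ and $w(x)=1+\kappa(x-\rho)$, with $\rho=\kappa'\min(h^2,1)$. Fix $\kappa\le1$ small enough that $w\in\mathcal W(P)$. The constant $\kappa'$ is chosen afterwards.

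The weights are determined by $t=\omega(1)P_n\{1\}\ge0$. The fitted prices are $k_h(-z)+t\Gamma(z)$, where $\Gamma(z)=k_h(1-z)-k_h(-z)$. We have $0\le\Gamma\le1$, and $\Gamma(z)\ge1/2$ for $z\le0$. The difference $k_h(-z)-(-z)_+$ is nonnegative, and is at least $ch$ for $|z|\le h$. At least a fraction $\min(h,1)/2$ of the strikes lie in $[-h,0]$. Finally, $AQ(z)\le(-z)_++2\rho$.

It follows that half the derivative in $t$ of the least squares term is at least
$$c\min(h^2,1)-2\rho-\sigma\langle\varepsilon,\Gamma\rangle_m .$$
For small $\kappa'$ this is positive whenever $\langle\varepsilon,\Gamma\rangle_m\le0$, an event of probability $1/2$. The penalty increases for $t\ge P_n\{1\}$. On this event, therefore, $\hat\omega(1)\le1$ and $\hat\omega(0)\le(1-2\rho)^{-1}$ for every $\lambda$.

The value $\hat w_{\lambda,h}(1)$ is at most a convex combination of these two weights. For small $\kappa'$ it is at most $w(1)-\kappa/2$. The loss is thus at least $\rho\kappa^2/4$, as required.

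**ii The case $h<m^{-2/9}$: construction**

Choose a multiple $b$ of $1/M$ in $[m^{-1/9},2m^{-1/9}]$, so that $h\le b^2$. Let $P$ give mass $b^4$ to each of the *rare states* $5/8$, $3/4$, $7/8$. Spread the remaining mass equally over the *common states* $x_j=jb$, $1\le j\le N=\lfloor1/(4b)\rfloor$.

Fix a smooth function $\phi$ that vanishes on $[0,1/2]$ and takes the values $1,-2,1$ at the rare states. Let $w=1+\kappa\phi$, with $\kappa$ so small that $w\in\mathcal W(P)$ and $\max w<L$. The rare states will force $\lambda$ to be small, and the noise will then be too large at the common states.

Call a quantity *negligible* if it is $\mathcal O(b^k)$ for every $k$, uniformly in $h\le b^2$ and $\lambda$. The weights are at most $2b^{-4}$, the atoms are at least $b$ apart, and $K(t)\le Ce^{-|t|}$. So at each atom the untruncated estimator differs negligibly from $\hat\omega$.

Suppose that $\|\hat w_{\lambda,h}-w\|_P\le\eta b^2$ for some $\lambda$. Here $\eta$ is a small constant, and the constants below do not depend on it. The error at each atom is at most $\eta$, so the truncation is inactive. For large $m$, the function $e=\hat\omega-w$ on the atoms satisfies
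$$\|e\|_P\le2\eta b^2,\qquad \max|e|\le2\eta. \tag{3.3}$$
In particular the weights are positive. If $R$ is the residual vector in (2.5), the first-order condition at the atoms is
$$\tfrac\lambda2\varphi'\{\hat\omega(x)\}=\text{const}+\langle R,k_h(x-\cdot)\rangle_m. \tag{3.4}$$

**iii Bound for $\lambda$ from the rare states**

Take the second difference of (3.4) over the rare states. If $\eta\le\kappa/4$, the left side is at least $\lambda\{\varphi'(1+\kappa/2)-\varphi'(1)\}\ge c\lambda$. The right side is $\langle R,G\rangle_m$, where
$$G(z)=\int\big(\tfrac18-|\tfrac34-z+ht|\big)_+K(t)\,dt\le1.$$
For $z\le1/2$, $G(z)$ is negligible, and the true and fitted prices are bounded. For $z>1/2$, both prices are at most $Cb^4$. Finally, $|\langle\varepsilon,G\rangle_m|\le b^4$ with probability tending to one, since $m^{-1/2}=o(b^4)$. On that event,
$$\lambda\le Cb^4. \tag{3.5}$$

**iv Noise at the common states**

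Define the even function
$$T(u)=k_h(u-b)-2k_h(u)+k_h(u+b)=\int(b-|u+ht|)_+K(t)\,dt.$$
For $3\le j\le N-2$ put
$$G_j(z)=T(z-x_{j-1})-2T(z-x_j)+T(z-x_{j+1}),\qquad H_j(y)=\langle k_h(y-\cdot),G_j\rangle_m,$$
and $\xi_j=\langle Y-A\{K_h*(wP_n)\},G_j\rangle_m$. The central fourth difference of (3.4) with step $b$ gives
$$\xi_j=\tfrac\lambda2\,\Delta_b^4\varphi'(\hat\omega)(x_j)+P_n(H_je). \tag{3.6}$$
Since $w=1$ at the common states, the absolute values of the first terms sum to at most $C\lambda\sum_j|e(x_j)|\le C\lambda b^{-1}\|e\|_P$.

Extending the sum that defines $H_j$ to the lattice $M^{-1}\mathbb Z$ changes it negligibly. Because $b$ belongs to this lattice, summation by parts turns the extended sum into $m^{-1}\sum_zT(z-y)T(z-x_j)$. Moreover,
$$T\ge0,\qquad \sum_jT(z-x_j)\le b,\qquad m^{-1}\sum_zT(z-y)=b^2/2.$$
Hence $\sum_j|H_j(y)|\le b^3$ on $[0,1]$ for large $m$. From (3.3), (3.5) and (3.6),
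$$\sum_j|\xi_j|\le C(\lambda b^{-1}+b^3)\|e\|_P\le C\eta b^5. \tag{3.7}$$

On the other hand, $|G_j(z)|\ge b-Ch\ge b/2$ for $|z-x_j|\le b/3$. Given the historical sample, $\xi_j$ is therefore normal with variance $\sigma^2\|G_j\|_m^2/m\ge cb^{12}$. Whatever its mean, $\Pr(|\xi_j|\le c_1b^6)\le1/8$ for a small constant $c_1$. By Markov's inequality, with probability at least $3/4$ at least half of the $|\xi_j|$ exceed $c_1b^6$. Then $\sum_j|\xi_j|\ge cb^5$, which contradicts (3.7) for small $\eta$.

None of the events used depends on $\lambda$. With probability at least $3/4-o(1)$, the loss thus exceeds $\eta^2b^4\ge\eta^2m^{-4/9}$ for all $\lambda$ at once. $\square$

The exponent $4/9$ is attained when $P$ is known, and for the empirical loss when $n\ge m$.

**Theorem 3.3.** *Let $\varphi(t)=t\log t$, $\alpha=\min(\beta,2)$, $\lambda=m^{-4/(2\alpha+5)}$ and $m\le n\le\infty$. For every law $P$ on $[0,1]$ and every $w\in\mathcal W(P)$,*
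$$\mathrm E\|\hat w_{\lambda,0}-w\|_{P_n}^2\le Cm^{-2\alpha/(2\alpha+5)}.$$

PROOF. Put $b=\lambda^{1/4}$, so that $(mb^5)^{-1}=b^{2\alpha}$. Write $(A^*a)(x)=\langle a,(x-\cdot)_+\rangle_m$. The concave function
$$a\mapsto\langle a,Y\rangle_m-\log P_ne^{A^*a}-\tfrac\lambda4\|a\|_m^2$$
has a maximizer $\hat a$. The probability measure $\hat Q=\hat\omega P_n$ with $\hat\omega\propto e^{A^*\hat a}$ satisfies $\hat a=\frac2\lambda(Y-A\hat Q)$. This is the first-order condition of the convex problem (2.5), so $\hat\omega$ is its solution.

**i Decomposition of the noise**

Divide the strikes into at most $2/b$ blocks of at most $\lceil bm\rceil$ consecutive points. Let $\Pi$ be the orthogonal projection onto the vectors that are affine on each block. Then $\mathrm E\|\Pi\varepsilon\|_m^2\le4/(mb)$.

The function $(x-\cdot)_+$ is affine on all blocks but at most one, where it is at most $2b$. Thus $\|(\mathrm{Id}-\Pi)(x-\cdot)_+\|_m^2\le8b^3$. At each $x$, the function $g_1=\frac{2\sigma}\lambda A^*(\mathrm{Id}-\Pi)\varepsilon$ is therefore centred normal with variance at most $Cb^3/(m\lambda^2)=Cb^{2\alpha}$.

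**ii Approximation of $\log w$**

Extend $\log w$ to a function supported in $[-1/2,2]$ with $\alpha$-Hölder norm at most $C$. Mollify it with a smooth symmetric density scaled to $[-b/4,b/4]$. The result $\ell$ vanishes near $-1$, is within $Cb^\alpha$ of $\log w$, and has $\|\ell''\|_\infty\le Cb^{\alpha-2}$.

Put $a_i^*=m\int_{-1}^1\ell''\Lambda_i\,dz$. Then $|a_i^*|\le Cb^{\alpha-2}$, and $A^*a^*$ is the linear interpolant of $\ell$ on the grid of mesh $1/M$. Hence $g_2=A^*a^*-\log w$ satisfies $|g_2|\le Cb^\alpha$ on $[0,1]$.

**iii Bound for the divergence**

Let $Q_n=wP_n/P_nw$. Since $P_nw\ge1/L$, we have $\mathrm E\|AQ-AQ_n\|_m^2\le C/n$. Put
$$g=g_1+g_2,\qquad F=A\hat Q-AQ_n,\qquad u=\tfrac2\lambda(\sigma\Pi\varepsilon+AQ-AQ_n)-a^*.$$
Then $\log(d\hat Q/dQ_n)=\text{const}+g+A^*(u-\frac2\lambda F)$. Integration against $\hat Q-Q_n$ gives
$$\mathrm{KL}(\hat Q\|Q_n)+\mathrm{KL}(Q_n\|\hat Q)=(\hat Q-Q_n)g+\langle u,F\rangle_m-\tfrac2\lambda\|F\|_m^2 .$$
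The variational formula for entropy gives $\hat Qg\le\mathrm{KL}(\hat Q\|Q_n)+Q_n(e^g-1)$. Consequently,
$$\mathrm{KL}(Q_n\|\hat Q)\le Q_n(e^g-1-g)+\tfrac\lambda8\|u\|_m^2 .$$
As $g$ is independent of $Q_n$, the expectation of the right side is at most
$$C\{b^{2\alpha}+(\lambda mb)^{-1}+(\lambda n)^{-1}+\lambda b^{2\alpha-4}\}\le Cb^{2\alpha}.$$
Finally, the squared Hellinger distance is at most the KL divergence, so
$$\|\hat w_{\lambda,0}-w\|_{P_n}^2\le4L\|\sqrt{\hat\omega}-\sqrt w\|_{P_n}^2\le8L\{\mathrm{KL}(Q_n\|\hat Q)+(P_nw-1)^2\}.$$
The last square has mean at most $C/n$. $\square$

With $P$ known and the best deterministic tuning, the worst-case risk of the KL method thus has exact order $m^{-\min\{2\beta/(2\beta+5),4/9\}}$. It has the order of the minimax risk if and only if $\beta\le2$.

## 4 Auxiliary results

Along the heavy cells containing a given point, the ratio $\rho_I/\mu(I)$ is below one and at least halves from child to parent. Hence, for $f\ge0$,
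$$\sum_{I\ \mu\text{-heavy}}\frac{\rho_I}{\mu(I)}\int_If\,d\mu\le2\int f\,d\mu. \tag{4.1}$$

**Lemma 4.1.** *If $\mu$ has mass at most one, then $V(\mu)\le C\Psi_m(\mu)$, and $V(\mu)\asymp\Psi_m(\mu)$ when $\beta>5/2$. Moreover, $\mathrm E\hat V\le C\{V(P)+t_n^{2\beta}\}$.*

PROOF. If a cell $J$ has a $\mu$-heavy parent $J'$, then
$$v_J\le C\mu(J')|J|^{2\beta}. \tag{4.2}$$
Let $\beta\le5/2$ and $b=m^{-1/(2\beta+5)}$. Members of $\mathcal J(\mu)$ with $|J|\ge b$ have $v_J\le b^{2\beta}|J|$. By (4.2), those of a given length $t<b$ contribute at most $Ct^{2\beta}$ in total. Summing over generations gives $V(\mu)\le Cb^{2\beta}$.

Let $\beta>5/2$ and $J\in\mathcal J(\mu)$. Since $J$ is the root or has a heavy parent, $d_\mu\le B|J|$ on $J$. Since $J$ is light, $d_\mu\ge|J|/4$ on its middle third. Thus $\tau\int_Jd_\mu^{\beta-5/2}dx\asymp v_J$.

For the last assertion, call a cell *small* if $P(I)\le2\rho_I$. Its children are then $P$-light. A maximal small cell either belongs to $\mathcal J(P)$ or has all its children there. So the sum of $v_I$ over maximal small cells is at most $CV(P)$. By (4.2) for $P_n$, the leaves strictly inside such a cell $I$ contribute at most $CP_n(I)|I|^{2\beta}$, which has mean at most $Cv_I$. Small leaves therefore contribute at most $CV(P)$ in expectation.

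A leaf that is not small has $v_J\le P(J)|J|^{2\beta}$. Those of length at most $t_n$ contribute at most $t_n^{2\beta}$. A longer cell that is not small can be a leaf only if $P_n(J)<P(J)/2$. This has probability at most $4/\{nP(J)\}$, and there are at most $2/t_n$ such cells. Their expected contribution is at most $8/(nt_n)=8t_n^{2\beta}$. $\square$

**Lemma 4.2.** *For a suitable $L_1=L_1(\beta,L)$, each $w$ with $\|w\|_\beta\le L$ admits $s^*\in\mathcal S$ such that $|s^*-w|\le C|J|^\beta$ on every leaf $J$.*

PROOF. On each leaf take the Hermite polynomial of degree at most $2r+3$ whose derivatives at both endpoints agree with those of $w$ up to order $r$ and vanish at order $r+1$. Then $s^*\in C^{r+1}[0,1]$.

Let $T_J$ be the Taylor polynomial of $w$ of degree $r$ at the left endpoint. For $k\le r+1$, the endpoint values of $(s^*-T_J)^{(k)}$ are bounded by $C|J|^{\beta-k}$. By rescaling to $[0,1]$, the same bound holds throughout $J$, with another constant. This gives the approximation bound and bounds the derivatives of $s^*$ up to order $r$.

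It also bounds the $(\beta-r)$-Hölder constant of $(s^*-w)^{(r)}$ on each leaf. This function vanishes at all endpoints, so its global Hölder constant is at most twice as large. $\square$

**Lemma 4.3.** *The variable $W'=\sup_{g\in\mathcal S-\mathcal S}\{|\nu(g)|-\frac1{12}P_ng^2\}$ satisfies $\mathrm E(W'\mid X_1,\dots,X_n)\le C\hat V$.*

PROOF. Condition on the historical sample. By the Cauchy-Schwarz inequality,
$$\mathrm E\Big(\int f\zeta\Big)^2=\sigma^2\sum_{i>M}\Big(\int f\Lambda_i\Big)^2\le2\sigma^2\tau^2\int f^2.$$
For a leaf $J$, let $\tau\chi_J$ be the $L^2(J)$ norm of the projection of $\zeta$ onto polynomials of degree at most $2r+1$. Put $\tau\chi_0=|\zeta_0|$. All the $\chi$ have second moments at most $C$, and
$$|\nu(g)|\le\tau|g'(0)|\chi_0+\tau\sum_{J\in\hat{\mathcal J}}|J|^{1/2}\sup_J|g''|\,\chi_J. \tag{4.3}$$
Let $J_0$ be the leaf containing $0$.

If $\beta\le2$, then on each leaf $g$ is within $C|J|^\beta$ of an affine function with bounded coefficients. Markov's inequality for polynomials gives $|g''|\le C|J|^{\beta-2}$ on $J$ and $\tau|g'(0)|\le C(\tau+v_{J_0})$. Since $\tau\le\hat V$ in this case, (4.3) proves the lemma. From now on let $\beta>2$.

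**i Grouping the leaves**

Call a split cell *thick* if at least $2r+1$ of its children are split. Assign each leaf $J$ to its smallest thick ancestor $I(J)$, or to the root if there is none. Let $\mathcal I$ be the set of cells that receive a leaf, and put
$$\Xi_I=\sum_{J:\,I(J)=I}(|J|/|I|)^{1/2}\chi_J+\chi_0\mathbf 1\{I=I(J_0)\}.$$
Each cell strictly between $J$ and $I(J)$ has at most $2r$ split children. Hence at most $B^2(2r)^k$ leaves assigned to $I$ lie $k$ generations below it. Since $2r/\sqrt B\le1/2$, Minkowski's inequality gives $\mathrm E\,\Xi_I^2\le C$.

A split cell that is not thick has a child that is a leaf. So every $I\in\mathcal I$ contains a leaf at most two generations below it. Each leaf serves at most three cells in this way, and therefore $\sum_{I\in\mathcal I}v_I\le C\hat V$.

With $u_I=|I|^{1/2}\sup_I|g''|+\sup_I|g'|$, inequality (4.3) implies $|\nu(g)|\le\sum_{I\in\mathcal I}\tau u_I\Xi_I$.

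**ii Bounds for $u_I$**

For the root, $\tau u_I\le C\tau=Cv_I$. For a split cell $I'$ put
$$a_{I'}^2=\frac{\rho_{I'}}{P_n(I')}\int_{I'}g^2\,dP_n.$$
By (4.1), $\sum a_{I'}^2\le2P_ng^2$.

A thick cell $I$ has $r+1$ pairwise nonadjacent split children $I_0,\dots,I_r$. Choose $y_j\in I_j$ with $|g(y_j)|\le a_{I_j}\rho_{I_j}^{-1/2}\le a_{I_j}\rho_I^{-1/2}$. These points are at least $|I|/B$ apart. Let $T_I$ be a Taylor polynomial of $g$ of degree $r$ on $I$, so that $|(g-T_I)^{(k)}|\le C|I|^{\beta-k}$ for $k\le2$. Lagrange interpolation of $T_I$ at the $y_j$ gives
$$u_I\le C|I|^{-3/2}\Big(|I|^\beta+\sum_j|g(y_j)|\Big).$$
Since $\tau|I|^{-3/2}\rho_I^{-1/2}=v_I^{1/2}$, it follows that $\tau u_I\le C(v_I+v_I^{1/2}\sum_ja_{I_j})$.

Summing and applying the Cauchy-Schwarz inequality,
$$|\nu(g)|\le C\sum_{I\in\mathcal I}v_I\Xi_I+C\Big(\sum_{I\in\mathcal I}v_I\Xi_I^2\Big)^{1/2}(P_ng^2)^{1/2}.$$
Thus $W'\le C\sum_{I\in\mathcal I}v_I(\Xi_I+\Xi_I^2)$, which has conditional mean at most $C\hat V$. $\square$

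The next lemma is a standard localization bound.

**Lemma 4.4.** *Let $|w|\le L$, and let $\mathcal G$ be the set of functions bounded by $L+L_1$ in a fixed linear space of dimension $D$. Then*
$$W=\sup_{g\in\mathcal G}\big\{|(P_n-P)g^2|+2|(P_n-P)(wg)|-\tfrac14Pg^2\big\}$$
*has mean at most $CD/n$.*

PROOF. Let $S(t)$ be the supremum of the sum of the first two terms over $g\in\mathcal G$ with $\|g\|_P\le t$. Put $t_0=\sqrt{D/n}$. Symmetrization, the contraction principle and expansion in an orthonormal basis for $\|\cdot\|_P$ give $\mathrm ES(t)\le Ctt_0$.

For independent centred Banach space valued summands, the $L^4$ norm of the sum is at most a universal constant times the sum of its $L^1$ norm and the $L^4$ norm of the largest summand. For the contraction principle and this inequality, see Ledoux and Talagrand (1991, Theorems 4.12 and 6.20). Our summands have norm at most $C/n$, so $\mathrm ES(t)^4\le C(tt_0)^4$ for $t\ge t_0$.

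Using $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$,
$$\mathrm EW\le\mathrm ES(t_0)+\sum_{k\ge1}\mathrm E\{S(2^kt_0)-4^{k-2}t_0^2\}_+\le Ct_0^2\sum_{k\ge0}4^{-k}.\qquad\square$$

For the lower bounds, fix smooth functions $\phi_1,\phi_2,\phi_3$ bounded by one, with disjoint supports in $(0,1)$ and equal nonzero $L^2$ norms. Given a law $P$ and an interval $J$ with left endpoint $a$, there is a unit vector $(e_1,e_2,e_3)$ such that
$$\psi_J(x)=\kappa|J|^\beta\sum_{k=1}^3e_k\phi_k\Big(\frac{x-a}{|J|}\Big)\quad\text{satisfies}\quad\int\psi_J\,dP=\int x\psi_J\,dP=0. \tag{4.4}$$
We have $|\psi_J|\le\kappa|J|^\beta$ and $U_J\psi_J^2=c\kappa^2|J|^{2\beta}$. Any sum of such bumps over disjoint intervals has $\beta$-Hölder norm at most $C\kappa$.

We use Assouad's lemma in the following form (see Tsybakov, 2009, Chapter 2). Let $w_\theta=1+\sum_J\theta_Jf_J$, where $\theta_J\in\{0,1\}$ and the $f_J$ have disjoint supports. Suppose that changing one coordinate changes the law of the data by at most $1/2$ in KL divergence. Then, for any finite measure $P_0$ and any estimator,
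$$\max_\theta\mathrm E_\theta\|\tilde w-w_\theta\|_{P_0}^2\ge\tfrac18\sum_J\|f_J\|_{P_0}^2. \tag{4.5}$$

**Lemma 4.5.** *Let $\gamma\ge1$, and let $\mathcal J$ be a finite family of disjoint intervals in $[0,1]$, with interiors $J^\circ$. Suppose that $P\ge\gamma^{-1}\rho_JU_J$ and $P(J^\circ)\le\gamma\rho_J$ for all $J\in\mathcal J$. Then, even if $P$ is known,*
$$\inf_{\tilde w}\sup_{w\in\mathcal W(P)}\mathrm E\|\tilde w-w\|_P^2\ge c(\beta,L,\sigma,\gamma)\sum_{J\in\mathcal J}v_J.$$

PROOF. For small $\kappa$, all $w_\theta=1+\sum_J\theta_J\psi_J$ lie in $\mathcal W(P)$. By (4.4), $A(\psi_JP)$ vanishes outside $J$, and it is bounded by $\kappa\gamma\rho_J|J|^{\beta+1}$.

Since $\rho_J\le\gamma$, we have $|J|\ge1/(\gamma m)$. So $J$ contains at most $2\gamma m|J|$ strikes. Changing $\theta_J$ therefore produces a divergence of at most
$$\gamma^3\kappa^2\sigma^{-2}\,m\rho_J^2|J|^{2\beta+3}=\gamma^3\kappa^2\sigma^{-2},$$
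which is at most $1/2$ for small $\kappa$. Since $P\psi_J^2\ge c\kappa^2v_J/\gamma$, the result follows from (4.5). $\square$

These alternatives all have the same forward price, so knowing it does not weaken the bound.

### 4.1 Polynomial and log-normal tails

Here the constants may also depend on the law considered.

Let $\beta>5/2$, and let $\mu$ have a density comparable to $x^a$, with $a\ge0$. Then $\mu([x-t,x+t])\asymp t(x+t)^a$. Put $x_0=\tau^{1/(\beta+a+5/2)}$. We obtain $d_\mu(x)\asymp x_0$ for $x\le x_0$, and $d_\mu(x)\asymp(\tau x^{-a})^{1/(\beta+5/2)}$ for $x>x_0$. With $a_*=(2\beta+5)/(2\beta-5)$, integration in (2.2) gives
$$\Psi_m(\mu)\asymp\begin{cases}m^{-2\beta/(2\beta+5)},&a<a_*,\\ m^{-2\beta/(2\beta+5)}\log m,&a=a_*,\\ m^{-(2\beta+a+1)/(2\beta+2a+5)},&a>a_*.\end{cases}$$
A density bounded away from zero thus restores the usual rate for a second derivative. As the tail becomes thinner, the exponent falls to $1/2$.

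The least favourable laws in Theorem 3.1 depend on $m$. A fixed log-normal tail produces the same limiting exponent.

**Corollary 4.1.** *Let $P$ be a fixed, known log-normal law conditioned on $[0,1]$. For every $\beta>0$ and all large even $m$,*
$$\inf_{\tilde w}\sup_{w\in\mathcal W(P)}\mathrm E\|\tilde w-w\|_P^2\ge m^{-1/2}\exp(-C\sqrt{\log m}).$$

PROOF. Let $s^2$ be the variance parameter and $J_y=[e^{-y},e^{-y}(1+1/y)]$, $y\ge1$. On $J_y$, $\log x$ varies by at most $1/y$, so the density varies by a bounded factor. The function $F(y)=P(J_y)|J_y|^{\beta+3/2}$ is continuous, and $\log F(y)=-y^2/(2s^2)+\mathcal O(y)$.

For large $m$ there is thus $y\asymp\sqrt{\log m}$ with $F(y)=\tau$, that is, $P(J_y)=\rho_{J_y}$. Lemma 4.5 for this single interval gives the bound $cv_{J_y}\ge\tau e^{-Cy}$. $\square$

## 5 Conclusions

When the physical law is unrestricted, the KL method cannot exploit more than two derivatives of the pricing kernel against quotation noise. The replication estimator exploits five halves, and no estimator exploits more. Beyond that point, the integral in (2.2) gives the exact gain from a lower bound on the physical law.

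The results assume independent historical prices on a bounded interval and quotation errors of constant variance. The estimator (2.3) uses $\beta$ and $L$. We have not treated adaptation to these parameters, or a data-driven bandwidth in Theorem 3.2.
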